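\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbU}{\mathbb{U}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\bi}{\bm{i}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{\bf On the statistical price of computing higher-order $U$-statistics cheaply}
\author{Claude}
\date{Autonomous unpublished manuscript}

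\begin{document}
\maketitle

\begin{abstract}
Known exact algorithms for an $m$-th order $U$-statistic take a power of the sample size that grows with $m$, even for chain-shaped kernels. The usual cheap substitutes can waste a factor of order $m$ in sample size. This paper determines how much data must be given up to make the computation cheap. First, we construct fixed complex weights under which a single $V$-statistic is exactly unbiased. Second, we prove that this $V$-statistic on $(2+o(1))N$ observations has variance at most that of the complete $U$-statistic on $N$ observations. The comparison holds kernel by kernel for every order $m=o(N/\kappa)$, where $\kappa$ is a leverage or Poincar\'e constant. Third, we prove that both the factor $2$ and the range of $m$ are optimal among all adaptive algorithms that access the kernel through weighted sums. In this range, with $\rho N$ observations and $1<\rho<2$, the necessary and sufficient number of $V$-statistics is $(2/\rho+o(1))^m$. As an application, higher-order influence function estimators with $k$ spline or Fourier basis functions can be replaced by estimators that cost $O(mnk)$ operations and have the same bias and the same limit law.
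\end{abstract}

\section{Introduction}

A complete $U$-statistic is the minimum variance unbiased estimator of its mean in the nonparametric model \citep{halmos}, but at high orders it is rarely affordable. \citet{clz} gave a general exact algorithm for kernels that factorize. They expand the $U$-statistic into $V$-statistics and evaluate each by Einstein summation. The cost grows like $n^{M+1}$, where $M$ is the largest treewidth among certain quotients of a graph attached to the kernel.

Their motivating example is the higher-order influence function (HOIF) estimator of \citet{robins}, whose order is about $\log n$. Its graph is a path, so one $V$-statistic with this kernel costs only $O(mn^2)$. Yet at $m=12$ their expansion has $678{,}570$ terms, some of which cost $n^5$, and at $n=10^4$ their experiments stop at $m=7$.

The usual alternative is to sum over fewer tuples. One can give each argument its own block of the sample, or keep only increasing tuples \citep{kv}. Both are fast, and both can be very inefficient. For the kernel $f_1(x_1)\cdots f_m(x_m)$ with orthonormal, mean zero $f_t$, they multiply the variance by about $m^m$ and $m!$ respectively. This leads to the question studied here:
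\begin{quote}
\emph{How many more observations does a cheap estimator need in order to be as accurate as the complete $U$-statistic, whatever the kernel?}
\end{quote}
For the regular kernels of Definition~\ref{def:regular}, the answer is twice as many; see Table~\ref{tab:compare}.

\begin{table}[ht]
\centering
\caption{Cost for a chain kernel of order $m$, and the factor in sample size needed to match the complete $U$-statistic. The last row assumes $\kappa m=o(n)$.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Method & Operations & Factor in sample size\\
\midrule
Exact \citep{clz} & $O_m(n^{M+1})$, $M\to\infty$ & $1$\\
One block per argument & $O(mn^2)$ & at least about $m$\\
Increasing tuples & $O(mn^2)$ & at least about $m/e$\\
Color coding (Remark~\ref{rem:color}) & $O(2^mmn^2)$ & at most about $e$\\
This paper & $O(mn^2)$ & $2+o(1)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection*{Main contributions}

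\begin{itemize}
\item We show that one $V$-statistic with deterministic complex weights is unbiased and is as accurate as the complete $U$-statistic on almost half of the sample (Theorem~\ref{thm:upper}). No quotient graph is ever formed. For root-$n$ consistent $U$-statistics the loss is typically of second order only (Corollary~\ref{cor:avg}).
\item We prove matching lower bounds, without any complexity-theoretic hypothesis, for adaptive, randomized and possibly biased algorithms that query weighted sums of the kernel (Theorem~\ref{thm:lower}). Any constant factor below $2$ costs exponentially many queries, and we identify the base of the exponential. When $\kappa m/n\to\infty$, every constant factor costs exponentially many (Corollary~\ref{cor:sharp}).
\end{itemize}

\subsection*{Related Literature}

\subsubsection*{Exact computation}
The expansion used by \citet{clz} parallels the homomorphism expansion of subgraph counts \citep{cdm}, and counting paths exactly is \#W[1]-hard \citep{fg}. Treewidth bounds and tensor contraction have both been improved recently \citep{gaspersa,gaspersb}, but the resulting exponents of $n$ still grow with $m$. Our results concern statistical accuracy and do not give exact evaluation.

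\subsubsection*{Incomplete $U$-statistics and color coding}
Incomplete $U$-statistics go back to \citet{blom}. In smooth functional estimation, \citet{kl} use separate blocks, and \citet{ck} average sums over increasing tuples across random permutations. These works preserve rates of convergence over a class of functionals. They do not dominate the complete $U$-statistic for each kernel. Color coding \citep{ayz}, used for statistical problems by \citet{hs}, does give such a comparison, at a cost exponential in $m$. Its algebraic refinements have overheads of about $4^m$ \citep{bdh} and $4.075^m$ \citep{pratt}. Measuring the cost of a weighted sum by the ranks of its weight array follows \citet{nisan} and \citet{pratt}.

\subsubsection*{Complex weights}
The closest idea to ours is due to \citet{stefanski}, who removes the bias of a function of a normal mean by adding imaginary noise. Our weights can be seen as a distribution-free version of that device. Random roots of unity cancel unwanted terms in subgraph counting \citep{kmss}, and power sum equations like \eqref{eq:balanced} below occur in splitting methods for operator exponentials \citep{suzuki}. To our knowledge, the variance comparison and the lower bounds proved here are new.

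\subsection*{Notation and organization}

We write $[n]=\{1,\dots,n\}$, $(n)_c=n(n-1)\cdots(n-c+1)$ and $\mathrm{i}=\sqrt{-1}$. Logarithms are natural. For $\bi\in[n]^m$, put $X_{\bi}=(X_{i_1},\dots,X_{i_m})$. For tensors, $\langle\cdot,\cdot\rangle$ is the entrywise bilinear pairing, $|\cdot|$ is the Euclidean norm, and $\Sym$ averages over permutations of the modes. The tensor of $c$-th order partial derivatives of $F$ is $\nabla^cF$.

Section~\ref{sec:pre} defines the kernels and the model of computation. Section~\ref{sec:main} presents the algorithm and the main theorems. Section~\ref{sec:ex} gives two applications, and Section~\ref{sec:end} concludes. All proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{$U$-Statistics and Weighted $V$-Statistics}

Let $X_1,X_2,\dots$ be i.i.d.\ with law $P$ on $\mathbb X$. Let $h:\mathbb X^m\to\R$ be a kernel, not necessarily symmetric, and let $\theta=\E h(X_1,\dots,X_m)$.

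\begin{definition}[$U$-Statistic and Weighted $V$-Statistic]
For $n\ge m$ and $\xi\in\bbC^n$,
\[
\bbU_n=\frac1{(n)_m}\sum_{\bi\in[n]^m\ \text{distinct}}h(X_{\bi}),
\qquad
\bbV_\xi=\sum_{\bi\in[n]^m}\xi_{i_1}\cdots\xi_{i_m}\,h(X_{\bi}).
\]
\end{definition}

Suppose that $h$ is a product of $K$ factors, each computable in constant time. Let $G$ be the graph on $[m]$ that joins two arguments when they share a factor. The weights only add $m$ factors of one argument each. By Proposition~1 of \citet{clz}, $\bbV_\xi$ therefore costs $O((K+m)n^{\tw(G)+1})$ operations.

\begin{example}\label{eg:chain}
For $h=h_1(x_1,x_2)\cdots h_{m-1}(x_{m-1},x_m)$, let $T_t=(h_t(X_i,X_j))_{i,j}$ and $D_\xi=\operatorname{diag}(\xi)$. Then $\bbV_\xi=\xi^\top T_1D_\xi T_2\cdots D_\xi T_{m-1}\xi$, which takes $m-1$ dense matrix--vector products.
\end{example}

\subsection{Regular Kernels}

A $V$-statistic evaluates the kernel at repeated observations, which a $U$-statistic never does. A comparison between them needs a condition that ties these values to the others.

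\begin{definition}[Regularity]\label{def:regular}
Let $\kappa\ge1$. The pair $(h,P)$ is \emph{$\kappa$-regular} if there is a map $\varphi:\mathbb X\to\R^d$, for some $d$, such that
\[
h(x_1,\dots,x_m)=\widetilde h(\varphi(x_1),\dots,\varphi(x_m))
\]
with $\widetilde h$ affine in each argument, and such that $Y=\varphi(X)$ has mean zero, identity covariance, moments of all orders, and at least one of the following properties:
\begin{itemize}
\item[(L)] bounded leverage: $|Y|^2\le\kappa$ almost surely;
\item[(P)] Poincar\'e inequality: $\var g(Y)\le\kappa\,\E|\nabla g(Y)|^2$ for every real polynomial $g$.
\end{itemize}
\end{definition}

Nothing is assumed about the size, sign or degeneracy of $\widetilde h$. On a finite sample space every kernel satisfies (L) with $\kappa=1/\min_xP(x)$. Condition (P) is free of dimension: it holds with $\kappa=1$ for Gaussian features, even if $d\gg n$. For HOIF estimators with $k$ basis functions we will find $\kappa=O(k)$.

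For a regular pair put $F(y)=\widetilde h(y,\dots,y)$ and $v_c=|\nabla^cF(0)|^2/c!$. Then $\theta=F(0)$, and the $c$-th term in the Hoeffding decomposition of $\bbU_N$ is the $U$-statistic with kernel $\langle\nabla^cF(0),Y_1\otimes\cdots\otimes Y_c\rangle/c!$. Hence
\begin{equation}\label{eq:varU}
\var\bbU_N=\sum_{c=1}^m\frac{v_c}{(N)_c}\ \ge\ \sum_{c=1}^m\frac{v_c}{N^c}.
\end{equation}

\subsection{Queries and Their Cost}

\begin{definition}[Width]
Let $m\ge2$. The \emph{width} of an array $w:[n]^m\to\bbC$ is the largest rank, over $1\le k<m$, of $w$ viewed as a matrix with rows $(i_1,\dots,i_k)$ and columns $(i_{k+1},\dots,i_m)$.
\end{definition}

\begin{definition}[Query Algorithm]\label{def:query}
A \emph{query algorithm} sees $X_1,\dots,X_n$ but not $h$. It chooses arrays $w_1,w_2,\dots$, possibly at random and depending on earlier answers, and receives the sums $\sum_{\bi}w_b(\bi)h(X_{\bi})$. It then outputs any measurable function $\widehat\theta$ of what it has seen. Its \emph{cost} is at most $W$ if the widths of its queries always total at most $W$.

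We let $W^*(n,N,m,\kappa)$ be the least cost of a query algorithm on $n$ observations such that $\E(\widehat\theta-\theta)^2\le\var\bbU_N$ for every $\kappa$-regular pair of order $m$.
\end{definition}

A single kernel evaluation has width $1$. So does a weighted $V$-statistic, and hence a jackknife or bootstrap replicate. The sum with one block per argument has width $1$, the sum over increasing tuples has width at most $n$, and a color-coded sum has width at most $2^m$.

\section{A New Algorithm and Its Optimality}\label{sec:main}

\subsection{Balanced Weights}

\begin{definition}[Balanced Weights]
A vector $\xi\in\bbC^n$ is \emph{balanced to order $m$} if
\begin{equation}\label{eq:balanced}
\sum_{i=1}^n\xi_i=1,\qquad\sum_{i=1}^n\xi_i^j=0\quad(2\le j\le m).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:unbiased}
Let $\xi$ be balanced to order $m\le n$. For every kernel and every sample, the average of $\bbV_{\sigma\xi}$ over all permutations $\sigma$ of the weights equals $\bbU_n$. In particular $\E\bbV_\xi=\theta$ whenever all $h(X_{\bi})$ are integrable.
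\end{lemma}

\begin{example}\label{eg:two}
Give half of the observations weight $(1+\mathrm{i})/n$ and the other half weight $(1-\mathrm{i})/n$. These weights are balanced to order $2$, and $\sum_i|\xi_i|^2=2/n$. For $m=2$, $\re\bbV_\xi$ is the average of $h$ over pairs drawn from opposite halves, which is two-fold cross-fitting.
\end{example}

Reweighting a small fraction of the sample upgrades Example~\ref{eg:two} to an order proportional to $n$.

\begin{lemma}\label{lem:weights}
Let $0<\eta\le1/10$ and $\eta^3n\ge1$. Let $q$ be the least integer such that $q\ge6\eta^3n$ and $n_0=n-q$ is even. Let $\xi_1,\dots,\xi_{n_0}$ take each of the values $(1\pm\mathrm{i})/n_0$ equally often. Define the other weights by requiring $\prod_{i>n_0}(1+\xi_iz)$ to be the Taylor polynomial of order $q$ of
\[
e^z\left(1+2z/n_0+2z^2/n_0^2\right)^{-n_0/2}.
\]
The resulting vector $\xi(n,\eta)$ is balanced to order $q$, and $|\xi_i|\le2/(\eta n_0)$ for all $i$.
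\end{lemma}

The weights depend on neither the data nor the kernel. They can be tabulated once, and we leave this step out of the operation counts. Both lemmas are proved in Appendix~\ref{app:weights}.

\subsection{The Algorithm and Its Variance}

Our basic estimator is $\widehat\theta=\re\bbV_\xi$, which uses no randomization. Algorithm~\ref{alg:main} averages $B$ permuted copies of it and has cost $B$.

\begin{algorithm}[ht]
\caption{Balanced $V$-Statistics}\label{alg:main}
\begin{algorithmic}[1]
\Require A kernel $h$, a sample $X_1,\dots,X_n$, a parameter $\eta$ and a budget $B$
\State $\xi\gets\xi(n,\eta)$ \Comment{Lemma~\ref{lem:weights}}
\For{$b\in[B]$}
\State Draw an independent uniform permutation $\sigma_b$ of $[n]$
\State Compute $\bbV_{\sigma_b\xi}$ \Comment{One Einstein summation on $G$}
\EndFor
\State \Return $\widehat\theta_B=B^{-1}\sum_b\re\bbV_{\sigma_b\xi}$
\end{algorithmic}
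\end{algorithm}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C_0$ such that the following holds for every $\kappa$-regular pair of order $m$.
\begin{enumerate}
\item[(i)] Let $0<\epsilon\le1$, $n\ge C_0\kappa m/\epsilon^3$ and $\xi=\xi(n,\epsilon/134)$. Then $\widehat\theta$ is unbiased and
\begin{equation}\label{eq:main}
\var\widehat\theta\le\frac12\sum_{c=1}^mv_c\Big(\frac{2+\epsilon}{n}\Big)^c.
\end{equation}
In particular, $\var\widehat\theta\le\var\bbU_N$ whenever $m\le N\le n/(2+\epsilon)$.
\item[(ii)] Let $N\ge m$, $n\ge1000N+60\sqrt{\kappa mN}$ and $\xi=\xi(n,1/10)$. Then $\widehat\theta$ is unbiased and $\var\widehat\theta\le\var\bbU_N$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof, given in Appendix~\ref{app:upper}, never enumerates the patterns of repeated indices. We have $\bbV_\xi=F(\sum_i\xi_iY_i)$, a composition of $n$ random translations of $F$. We divide each translation operator by its expectation. Condition \eqref{eq:balanced} says exactly that these divisors multiply to the identity. Thus $\bbV_\xi$ is the end point of a martingale, whose increments we control one observation at a time.
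\end{remark}

\begin{corollary}\label{cor:avg}
Under the conditions of Theorem~\ref{thm:upper}(i):
\begin{enumerate}
\item[(a)] $\E(\widehat\theta_B-\bbU_n)^2\le B^{-1}(2+\epsilon)^m\var\bbU_n$.
\item[(b)] If $m\le N<n$ and $B\ge\max\{1,(2+\epsilon)N/n\}^m/(1-N/n)$, then $\var\widehat\theta_B\le\var\bbU_N$.
\item[(c)] If $m\le N\le n/3$, then $n\,\E(\widehat\theta-\bbU_n)^2\le\frac12(\epsilon+9N/n)\,N\var\bbU_N$.
\end{enumerate}
\end{corollary}

Part (c) shows that the factor $2$ is paid only on the degenerate Hoeffding components. Suppose that $\kappa m=o(n)$ and that $\var\bbU_N=O(1/N)$ for some $N=o(n)$. Letting $\epsilon\to0$ slowly, a single $V$-statistic then reproduces $\bbU_n$ up to $o_P(n^{-1/2})$.

\subsection{Matching Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $2\le m\le N\le n$ and $\kappa\ge1$, and write $W^*=W^*(n,N,m,\kappa)$.
\begin{enumerate}
\item[(i)] $W^*\ge2^{2\lfloor m/2\rfloor-1}(N)_m/n^m$.
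\item[(ii)] If $n\le\sqrt{\kappa mN}/30$, then
$\displaystyle W^*\ge\frac1{5m}\exp\Big\{\frac{m}{64\log(225n/N)}\Big\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (ii) shows that the term $\sqrt{\kappa mN}$ in Theorem~\ref{thm:upper}(ii) cannot be avoided. Combining Theorem~\ref{thm:upper}(i), Corollary~\ref{cor:avg}(b) and Theorem~\ref{thm:lower}, and using $(N)_m\ge(N-m)^m$, we obtain the trade-off.

\begin{corollary}\label{cor:sharp}
Let $m\to\infty$ with $m\le N$ and $n/N\to\rho\in(1,\infty)$.
\begin{enumerate}
\item[(a)] If $\kappa m/N\to0$, then $(W^*)^{1/m}\to\max\{1,2/\rho\}$. If also $\rho>2$, then $W^*=1$ eventually.
\item[(b)] If $\kappa m/N\to\infty$, then $\liminf(W^*)^{1/m}>1$, however large $\rho$ is.
\end{enumerate}
\end{corollary}

\begin{remark}
The bounds also meet at fixed even $m$ and fixed $\kappa$. By \eqref{eq:main} and Theorem~\ref{thm:lower}(i), the least ratio $n/N$ at which one query of width $1$ suffices tends to $2^{1-1/m}$ as $N\to\infty$.
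\end{remark}

\begin{remark}\label{rem:color}
An exponential cost is enough for every square integrable kernel, by color coding. Split the sample into $m$ equal classes and average $h$ over the tuples that meet every class. This query has width at most $2^m$. Compared with $\bbU_n$, it multiplies the variance of the $c$-th Hoeffding component by at most $m^c/(m)_c\le e^c$. Averaging over random splits approaches full efficiency at a cost of order $(2e)^m$. For regular kernels with $\kappa m=o(n)$, Corollary~\ref{cor:sharp} identifies the optimal base as $2$.
\end{remark}

\begin{remark}\label{rem:scope}
Theorem~\ref{thm:lower} concerns the model of Definition~\ref{def:query}. It is not a bound on the running time of an algorithm that reads the factors of $h$ separately, as the exact algorithm does. Its hard instances satisfy (P) and have high-dimensional features.
\end{remark}

\section{Examples}\label{sec:ex}

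\subsection{Application 1: Higher-Order Influence Functions}

Let $X=(Z,A,R)$ consist of covariates, a binary treatment and a response. Let $\phi(Z)\in\R^k$ be a dictionary, with $k\le n$. Let $\widehat a$, $\widehat b$ and $\widehat\Omega$ estimate the inverse propensity score, the regression of $R$ among the treated, and $\{\E A\phi\phi^\top\}^{-1}$. They come from an independent sample and are treated as fixed. Put
\[
u(X)=\{1-A\widehat a(Z)\}\phi(Z),\quad v(X)=A\{R-\widehat b(Z)\}\phi(Z),\quad S(X)=A\phi(Z)\phi(Z)^\top .
\]
The $m$-th order HOIF estimator of the treatment-specific mean \citep{robins,lmnr} adds to the doubly robust estimator the statistic $\bbU_n$ with kernel
\begin{equation}\label{eq:hoif}
h(X_1,\dots,X_m)=\sum_{j=2}^mu(X_1)^\top\widehat\Omega\,\Big\{\prod_{t=3}^j\big(I-S(X_t)\widehat\Omega\big)\Big\}\,v(X_2).
\end{equation}
Write $u_\xi=\sum_i\xi_iu(X_i)$, and define $v_\xi$ and $S_\xi$ likewise. Our replacement for $\bbU_n$ is
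\begin{equation}\label{eq:hoifV}
\widehat\theta=\re\Big\{u_\xi^\top\widehat\Omega\sum_{j=0}^{m-2}(I-S_\xi\widehat\Omega)^jv_\xi\Big\}.
\end{equation}
Applying $S_\xi$ or $\widehat\Omega$ to a vector takes $O(nk)$ operations, so \eqref{eq:hoifV} needs $O(mnk)$ operations and $O(nk)$ memory.

\begin{proposition}\label{pro:hoif}
Suppose that $R$, $\widehat a$ and $\widehat b$ are bounded, that $P(A=1\mid Z)$ is bounded away from $0$ and $1$, and that $\var(R\mid A=1,Z)$ is bounded away from $0$. Let $\mathcal F$ be the span of $1$, $\widehat a$, the $\phi_l$ and the products $\phi_l\phi_{l'}$. Suppose that $\sup_zf(z)^2\le Ck\,\E f(Z)^2$ for all $f\in\mathcal F$. Then the kernel \eqref{eq:hoif} is $\kappa$-regular with $\kappa=O(k)$, uniformly in $m$ and $\widehat\Omega$.
\end{proposition}

The proof is in Appendix~\ref{app:hoif}. The condition on $\mathcal F$ holds for splines and piecewise polynomials of fixed degree on a uniform grid of a cube, and for trigonometric polynomials. Here we assume that the density of $Z$ is bounded below and that $\widehat a$ lies in the span of the dictionary. The reason is that products stay in a space of the same kind with twice the degree.

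Consequently, for $km=o(n)$, the estimator \eqref{eq:hoifV} has exactly the expectation of the HOIF correction, and at most the variance that this correction has on $n/(2+o(1))$ observations. If $\var\bbU_N=O(1/N)$ for some $N=o(n)$, the two differ by $o_P(n^{-1/2})$, so the resulting estimators have the same limit law. Variance bounds of this form are known for $m\asymp\log N$ and $k\lesssim N/\log^3N$ under the assumptions of \citet{lmnr}; see also Proposition~1 of \citet{llgl}.

\subsection{Application 2: Polynomials of Means and Covariances}

Let $X=\Lambda Z$, where $\Lambda$ is an unknown invertible matrix. Let $Z\in\R^p$ have i.i.d.\ coordinates whose density is bounded above and below on a fixed compact interval and vanishes outside it. Then $Z$ satisfies a Poincar\'e inequality with a constant free of $p$. Every kernel that is affine in each argument is therefore $O(1)$-regular, in any dimension.

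For kernels that are quadratic in each argument, let $\varphi$ list the product orthonormal polynomials of degrees one and two in $Z$. The Jacobian of this map has operator norm $O(\sqrt p)$ on the support of $Z$, so (P) holds with $\kappa=O(p)$. For example, let $\Sigma=\E XX^\top$. Then
\[
\re\tr\Big\{\Big(\sum_i\xi_iX_iX_i^\top\Big)^m\Big\}
\]
is unbiased for $\tr\Sigma^m$. For $m=o(n/p)$ and every $\Lambda$, it is at least as accurate as the average over all $m$-cycles of $n/(2+o(1))$ observations.

\section{Concluding Remarks}\label{sec:end}

For regular kernels, quotient graphs are needed only if one insists on the exact value of a $U$-statistic. Its statistical accuracy is available from a single Einstein summation at the price of doubling the sample. In the query model, any smaller constant factor has a cost exponential in the order.

We have not optimized the constants other than this factor $2$, and the finite sample behavior of the weights deserves a numerical study. Two theoretical questions remain. The first is the optimal base of the exponential cost for arbitrary square integrable kernels. The second is whether the factor $2$ remains necessary for polynomial time algorithms outside the query model.

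\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Proofs of Lemmas~\ref{lem:unbiased} and~\ref{lem:weights}}\label{app:weights}

\begin{proof}[Proof of Lemma~\ref{lem:unbiased}]
For a partition $\pi$ of $[m]$, let $a_\pi$ be the sum of $\xi_{i_1}\cdots\xi_{i_m}$ over the tuples whose pattern of equal entries is exactly $\pi$. Summing over $\pi$ and all coarser partitions gives
\[
\sum_{\pi'\succeq\pi}a_{\pi'}=\prod_{C\in\pi}\sum_i\xi_i^{|C|}.
\]
The right side is $1$ for the finest partition and $0$ otherwise. By induction from the coarsest partition, the same is true of $a_\pi$. A uniform permutation of $[n]$ sends a tuple with pattern $\pi$ to a uniform tuple with that pattern, so its average weight is $a_\pi/(n)_{|\pi|}$. This proves the first claim. The second follows because all $\bbV_{\sigma\xi}$ have the same law.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
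The displayed function is $e^{g}$, where $g(z)=z-\sum_{i\le n_0}\log(1+\xi_iz)$. The first $n_0$ weights sum to $1$ and their squares sum to $0$. Hence, for $|z|\le\eta n_0$,
\[
|g(z)|\le n_0\sum_{j\ge3}\frac{(\sqrt2\eta)^j}{j}\le2\eta^3n .
\]
Let $Q$ be the Taylor polynomial of order $q$ of $e^g$. For $|z|\le\eta n_0/2$, Cauchy's estimates and $q\log2>4\eta^3n$ give
\[
|e^{g(z)}-Q(z)|\le e^{2\eta^3n}2^{-q}<e^{-2\eta^3n}\le|e^{g(z)}| .
\]
So $Q$ has no zero in this disc, which gives $|\xi_i|\le2/(\eta n_0)$ for $i>n_0$. The same bound is clear for $i\le n_0$. Finally,
\[
\prod_{i\le n}(1+\xi_iz)=e^{z-g(z)}Q(z)=e^z\{1+O(z^{q+1})\}.
\]
Taking logarithms and comparing coefficients gives \eqref{eq:balanced} to order $q$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first bound the Appell polynomials of $Y$ (Lemma~\ref{lem:appell}). We then prove a variance bound for arbitrary balanced weights (Lemma~\ref{lem:master}) and apply it to the weights of Lemma~\ref{lem:weights}.

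\subsection{Preparatory Materials}

Let $\mathcal M(u)=\E e^{\langle u,Y\rangle}$, regarded as a formal power series. The Appell polynomials \citep[see][]{at} are the symmetric tensors $A_j(y)$ defined by
\begin{equation}\label{eq:appell}
\frac{e^{\langle u,y\rangle}}{\mathcal M(u)}=\sum_{j\ge0}\langle A_j(y),u^{\otimes j}\rangle .
\end{equation}
Thus $A_0=1$, $A_1(y)=y$, and $\E A_j(Y)=0$ for $j\ge1$.

\begin{lemma}\label{lem:appell}
Under (L) or (P), $\E|\langle T,A_j(Y)\rangle|^2\le\kappa^{j-1}|T|^2$ for every $j\ge1$ and every symmetric complex tensor $T$ of order $j$.
\end{lemma}

\begin{proof}
By separating real and imaginary parts we may take $T$ real. The case $j=1$ holds because $Y$ has identity covariance. Let $j\ge2$ and argue by induction.

Assume (P). Differentiating \eqref{eq:appell} in $y_a$ multiplies it by $u_a$. Hence $\partial_a\langle T,A_j(y)\rangle=\langle T(e_a,\cdot),A_{j-1}(y)\rangle$, and
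\[
\E\langle T,A_j(Y)\rangle^2\le\kappa\sum_a\kappa^{j-2}|T(e_a,\cdot)|^2=\kappa^{j-1}|T|^2 .
\]

Assume (L), and let $\mu_r=\E Y^{\otimes r}$, so that $\mu_1=0$ and $|\mu_r|\le\kappa^{r/2}$. Multiplying \eqref{eq:appell} by $\mathcal M(u)$ and comparing terms of degree $j$ gives
\[
\langle T,A_j(Y)\rangle=\frac{\langle T,Y^{\otimes j}-\mu_j\rangle}{j!}-\sum_{r=2}^{j-1}\frac{\langle T(\mu_r,\cdot),A_{j-r}(Y)\rangle}{r!}.
\]
We have $\E\langle T,Y^{\otimes j}\rangle^2\le\kappa^{j-1}\E|T(Y,\cdot)|^2=\kappa^{j-1}|T|^2$ and $|T(\mu_r,\cdot)|\le\kappa^{r/2}|T|$. So the $L^2$ norm of the left side is at most $\kappa^{(j-1)/2}|T|\sum_{r=2}^j1/r!$, and the last sum is below $1$.
\end{proof}

\begin{lemma}\label{lem:master}
Let $(h,P)$ be $\kappa$-regular and let $\xi$ be balanced to order $m$. Let $t_0>0$ and $\lambda=\sqrt{\kappa m/t_0}$, and suppose that $\lambda\max_i|\xi_i|<1$. Then
\[
\E|\bbV_\xi-\theta|^2\le\sum_{c=1}^mv_cs^c,\qquad\text{where}\quad s=t_0+\sum_{i=1}^n\delta_i,\quad\delta_i=\frac{|\xi_i|^2}{(1-\lambda|\xi_i|)^2}.
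\]
\end{lemma}

\begin{proof}
\textbf{Part 1: A product of independent operators.}
Since $\widetilde h$ is affine in each argument and $\sum_i\xi_i=1$, we have $\bbV_\xi=F(\sum_i\xi_iY_i)$. Formal power series in $\nabla$ act on the complex polynomials of degree at most $m$, and they commute. Define
\[
\mathcal S_i=\frac{e^{\xi_i\langle Y_i,\nabla\rangle}}{\mathcal M(\xi_i\nabla)}=I+\sum_{j=1}^m\xi_i^j\langle A_j(Y_i),\nabla^j\rangle .
\]
These operators are independent and have mean $I$. Write $\log\mathcal M=\sum_{j\ge2}K_j$ with $K_j$ homogeneous of degree $j$. By \eqref{eq:balanced}, the series $\sum_i\log\mathcal M(\xi_iu)=\sum_jK_j(u)\sum_i\xi_i^j$ has no term of degree at most $m$. Hence $\prod_i\mathcal M(\xi_i\nabla)=I$. As $e^{\langle y,\nabla\rangle}$ is translation by $y$,
\begin{equation}\label{eq:product}
\bbV_\xi=(\mathcal S_1\cdots\mathcal S_nF)(0).
\end{equation}

\textbf{Part 2: One observation.}
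For a polynomial $g$ of degree at most $m$, define the Fock norm
\[
\|g\|_t^2=\Phi(t)=\sum_{c=0}^m\frac{t^c}{c!}|\nabla^cg(0)|^2 .
\]
This is a Hilbert space norm for each $t>0$. Let $\|\nabla^jg\|_t^2$ be the sum of the squared norms of the entries of $\nabla^jg$; it equals $\Phi^{(j)}(t)$. The polynomial $\Phi$ has nonnegative coefficients and degree at most $m$, so $\Phi^{(j)}(t)\le(m/t)^{j-1}\Phi'(t)$.

Expand the entries of $\nabla^jg$ in an orthonormal basis for $\|\cdot\|_t$, and apply Lemma~\ref{lem:appell} to each coefficient tensor. For $t\ge t_0$ this gives
\[
\E\|\langle A_j(Y_i),\nabla^jg\rangle\|_t^2\le\kappa^{j-1}\Phi^{(j)}(t)\le\lambda^{2(j-1)}\Phi'(t).
\]
Minkowski's inequality and a geometric series yield $\E\|(\mathcal S_i-I)g\|_t^2\le\delta_i\Phi'(t)$. Since $(\mathcal S_i-I)g$ has mean zero and $\Phi$ is convex on $(0,\infty)$,
\begin{equation}\label{eq:step}
\E\|\mathcal S_ig\|_t^2\le\Phi(t)+\delta_i\Phi'(t)\le\|g\|_{t+\delta_i}^2\qquad(t\ge t_0).
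\end{equation}

\textbf{Part 3: Iteration.}
Use \eqref{eq:product} and $|g(0)|\le\|g\|_{t_0}$. Then apply \eqref{eq:step} for $i=1,\dots,n$ in turn, conditionally on $Y_{i+1},\dots,Y_n$:
\[
\E|\bbV_\xi|^2\le\E\|\mathcal S_1\cdots\mathcal S_nF\|_{t_0}^2\le\E\|\mathcal S_2\cdots\mathcal S_nF\|_{t_0+\delta_1}^2\le\dots\le\|F\|_s^2=\theta^2+\sum_{c=1}^mv_cs^c .
\]
By \eqref{eq:product}, $\E\bbV_\xi=F(0)=\theta$. Subtracting $\theta^2$ completes the proof.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:avg}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $C_0=25\cdot134^3$. In both parts $\eta\le1/10$ and $\eta^3n\ge m$. In the notation of Lemma~\ref{lem:weights}, it follows that
\[
2m\le q\le8\eta^3n,\qquad n_0\ge(1-8\eta^3)n\ge0.99n .
\]
Lemma~\ref{lem:unbiased} gives unbiasedness. Moreover, $(\bbV_\xi-\theta)^2$ is the weighted $V$-statistic of the kernel $(h-\theta)\otimes(h-\theta)$, which has order $2m$ and mean zero. So $\E(\bbV_\xi-\theta)^2=0$, and
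\[
\var\widehat\theta=\tfrac12\E|\bbV_\xi-\theta|^2 .
\]
By Lemma~\ref{lem:master} and \eqref{eq:varU}, it remains to bound $s$.

(i) Take $t_0=\eta/n$. Since $\kappa m\le\eta^3n/25$, we have $\lambda\le\eta n/5$. Thus $\lambda|\xi_i|\le0.29\eta$ for $i\le n_0$, and $\lambda|\xi_i|\le1/2$ for $i>n_0$. Therefore
\[
s\le\frac\eta n+\frac{2}{n_0(1-0.29\eta)^2}+\frac{16q}{\eta^2n_0^2}\le\frac{\eta+(2+2\eta)+131\eta}{n}=\frac{2+\epsilon}{n}.
\]

(ii) Here $\max_i|\xi_i|\le21/n$ and $\sum_i|\xi_i|^2\le2/n_0+400q/n_0^2\le6/n$. Take $t_0=1/(2N)$. Then $\lambda\max_i|\xi_i|\le21\sqrt{2\kappa mN}/n\le1/2$, and $s\le1/(2N)+24/n\le1/N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:avg}]
By Lemma~\ref{lem:unbiased}, given the sample, the $B$ terms of $\widehat\theta_B$ are i.i.d.\ with mean $\bbU_n$. Each pair $(\re\bbV_{\sigma_b\xi},\bbU_n)$ has the law of $(\widehat\theta,\bbU_n)$. Hence
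\[
\var\widehat\theta_B-\var\bbU_n=\E(\widehat\theta_B-\bbU_n)^2=\frac{\E(\widehat\theta-\bbU_n)^2}B=\frac{\var\widehat\theta-\var\bbU_n}B .
\]
Part (a) now follows from \eqref{eq:varU} and \eqref{eq:main}. For (b), the same two formulas give
\[
\var\bbU_n\le\frac Nn\var\bbU_N,\qquad\var\widehat\theta\le\max\{1,(2+\epsilon)N/n\}^m\var\bbU_N .
\]
For (c), they give
\[
\var\widehat\theta-\var\bbU_n\le\frac{\epsilon v_1}{2n}+\frac12\sum_{c\ge2}v_c\Big(\frac3n\Big)^c\le\Big(\frac{\epsilon N}{2n}+\frac{9N^2}{2n^2}\Big)\var\bbU_N .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first reduce an arbitrary query algorithm to one fixed symmetric array of small width (Lemma~\ref{lem:reduction}). Part (i) then follows by pairing this array with a reflection. Part (ii) follows by showing that the array must put weight on tuples with many repeated entries (Lemma~\ref{lem:merge}).

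\subsection{Reduction to a Fixed Array}

Put $k=\lfloor m/2\rfloor$. For a real array $w$ and $0\le j\le k$, define
\[
\tau_j(w)=\sum_{\bi:\ i_t=i_{k+t}\text{ for all }t\le j}w(\bi),\qquad p_w(z)=\sum_{\bi}w(\bi)z_{i_1}\cdots z_{i_m}.
\]
In particular $\tau_0(w)$ is the sum of all entries. Below, $\alpha$ and $\beta$ denote multi-indices with $n$ components and total degree $m$. For symmetric $w$, we write $w_\alpha$ for its common value on the tuples that contain each $i$ exactly $\alpha_i$ times.

Let $\mu$ be a law on $\R$ with mean $0$, variance $1$, moments of all orders and infinite support, and suppose that it satisfies (P). Let $\nu_a>0$ be the least squared $L^2(\mu)$ norm of a monic polynomial of degree $a$. Let $Y=(Y_1,\dots,Y_n)\sim\mu^{\otimes n}$. For symmetric $w$ we have $p_w=\sum_\alpha(m!/\alpha!)w_\alpha z^\alpha$. Expanding $p_w$ in products of monic orthogonal polynomials leaves the coefficients of total degree $m$ unchanged. Bessel's inequality therefore gives
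\begin{equation}\label{eq:bessel}
\E p_w(Y)^2\ge\sum_\alpha\Big(\frac{m!}{\alpha!}\Big)^2w_\alpha^2\prod_i\nu_{\alpha_i}.
\end{equation}

\begin{lemma}\label{lem:reduction}
If $W^*(n,N,m,\kappa)\le W$, then for every such $\mu$ there is a real symmetric array $w$ of width at most $2W$ with
\[
\tau_0(w)=1,\qquad\tau_1(w)=\dots=\tau_k(w)=0,\qquad\E p_w(Y)^2\le\binom Nm^{-1}.
\]
\end{lemma}

\begin{proof}
\textbf{Part 1: A Gaussian prior on kernels.}
Fix $L\ge1$ and an integer $D$. Let $P=\mu^{\otimes D}$ and $\varphi(x)=x$. Condition (P) passes to products by the Efron--Stein inequality. Consider the random kernel
\begin{align*}
h(x_1,\dots,x_m)={}&L\gamma_0+D^{-1/2}\sum_{l=1}^D\gamma_l\prod_{t=1}^mx_{t,l}+L\sum_{j=1}^k\gamma_j'\prod_{t=1}^j\frac{\langle x_t,x_{k+t}\rangle}D\\
&+LD^{-m/2}\langle\Gamma-\Sym\Gamma,\ x_1\otimes\cdots\otimes x_m\rangle,
\end{align*}
where the $\gamma_l$, the $\gamma'_j$ and the entries of the tensor $\Gamma$ are independent standard normal variables. Every realization is $\kappa$-regular and has $\theta=L\gamma_0$.

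Each product in the second term has a $U$-statistic of variance $\binom Nm^{-1}$. Each product in the third term has variance at most $1/D$, and so does its $U$-statistic. The last term has zero symmetrization and does not affect $\bbU_N$. The prior mean of $\var\bbU_N$, and hence the Bayes risk of the algorithm, is therefore at most
\begin{equation}\label{eq:bayes}
\binom Nm^{-1}+\frac{kL^2}D .
\end{equation}

\textbf{Part 2: Removing adaptivity.}
We use the classical argument that adaptation does not help under a Gaussian prior \citep{ww}. Condition on the sample and on the internal randomness of the algorithm. Then $\theta$ and the array $H=(h(X_{\bi}))_{\bi}$ are jointly centered Gaussian. For a fixed real array $w$, let
\[
\mathcal R_D(w)=\E\{(\langle w,H\rangle-\theta)^2\mid X_1,\dots,X_n\}.
\]
Each query is a function of the earlier answers. By induction on the number of queries, the posterior is the same Gaussian law as if the realized queries had been fixed in advance. The posterior variance of $\theta$ is thus the minimum of $\mathcal R_D$ over the real span of the real and imaginary parts of these queries.

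Every array in this span is a linear combination of the queries and their conjugates. It therefore belongs to the closed set $\mathcal W$ of real arrays of width at most $2W$. Hence the Bayes risk is at least $\E\inf_{\mathcal W}\mathcal R_D$.

\textbf{Part 3: Passing to the limit.}
Let $D\to\infty$ with everything else fixed. By the law of large numbers, $\langle X_i,X_{i'}\rangle/D\to\mathbf 1\{i=i'\}$, and the coefficients of the quadratic function $\mathcal R_D$ converge in probability to those of
\[
\mathcal R(w)=L^2\{\tau_0(w)-1\}^2+\E p_w(Y)^2+L^2\sum_{j=1}^k\tau_j(w)^2+L^2|w-\Sym w|^2 .
\]
Since $p_w=p_{\Sym w}$, \eqref{eq:bessel} shows that the form $\E p_w(Y)^2+|w-\Sym w|^2$ is positive definite. It follows that $\inf_{\mathcal W}\mathcal R_D\to\min_{\mathcal W}\mathcal R$ in probability. Fatou's lemma and \eqref{eq:bayes} give $\min_{\mathcal W}\mathcal R\le\binom Nm^{-1}$ for every $L\ge1$.

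The same positive definite form bounds the minimizers uniformly in $L$. Any limit point of them as $L\to\infty$ has the required properties.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}(i)}

Let $W=W^*$, which we may assume finite. Take $\mu$ standard normal. It satisfies (P) with constant $1$, and $\nu_a=a!$. For the array of Lemma~\ref{lem:reduction}, the right side of \eqref{eq:bessel} is $m!|w|^2$. Hence $|w|^2\le1/(N)_m$.

View $w$ as an $n^k\times n^{m-k}$ matrix. Let $\mathbf 1\in\R^n$ be the all-ones vector, and put
\[
O=\Big(\frac2n\mathbf 1\mathbf 1^\top-I\Big)^{\otimes k}\otimes\Big(\frac{\mathbf 1^\top}{\sqrt n}\Big)^{\otimes(m-2k)} .
\]
The matrix $2\mathbf 1\mathbf 1^\top/n-I$ is orthogonal, so $O$ has operator norm $1$. Expanding the tensor power and using the symmetry of $w$,
\[
\langle w,O\rangle=n^{-(m-2k)/2}\sum_{j=0}^k\binom kj(-1)^j\Big(\frac2n\Big)^{k-j}\tau_j(w)=\frac{2^k}{n^{m/2}} .
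\]
The left side is at most the sum of the singular values of $w$. As $w$ has rank at most $2W$, this sum is at most $\sqrt{2W}\,|w|$. Therefore $4^k/n^m\le2W/(N)_m$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

Write $s(\alpha)=|\supp\alpha|$ for the number of distinct indices in $\alpha$.

\begin{lemma}\label{lem:merge}
Let $w$ be a real symmetric array of width at most $2W$, where $W\ge1$ is an integer. Suppose that $\delta=64\log(5mW)/m\le1$. Then for every $\beta$ there is an $\alpha$ with
\[
\supp\alpha\subseteq\supp\beta,\qquad s(\alpha)\le\delta m,\qquad w_\beta^2\le e^{m/8}w_\alpha^2 .
\]
\end{lemma}

\begin{proof}
If $s(\beta)\le\delta m$, take $\alpha=\beta$. Otherwise let $S=\supp\beta$ and $s=|S|>64\log(5mW)$. Draw $2W(m+1)+1\le5mW$ independent uniform subsets of $S$. For two of them, $I$ and $J$, Hoeffding's inequality gives $\Pr(|J\setminus I|<s/8)\le e^{-s/32}$. Since $(5mW)^2e^{-s/32}<1$, there is a realization in which $|J\setminus I|\ge s/8$ for every ordered pair of different draws.

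Let $\beta_I$ be the restriction of $\beta$ to $I$. Its total degree takes at most $m+1$ values, so some $2W+1$ of the subsets give the same degree $k'$. These subsets are distinct, so $1\le k'<m$. The square matrix indexed by them with entries $w_{\beta_I+\beta_{S\setminus J}}$ is a submatrix of $w$ viewed as an $n^{k'}\times n^{m-k'}$ matrix. It is therefore singular, and cannot be strictly diagonally dominant. Its diagonal entries all equal $w_\beta$. Hence for some $I\ne J$ the multi-index $\beta'=\beta_I+\beta_{S\setminus J}$ satisfies
\[
|w_{\beta'}|\ge\frac{|w_\beta|}{2W},\qquad\supp\beta'=S\setminus(J\setminus I),\qquad s(\beta')\le\frac{7s}8 .
\]
Repeat this step until the support has size at most $\delta m$. This takes $t\le1+8\log(1/\delta)$ rounds. Since $\delta\log(1/\delta)\le1/e$, the total loss in $w_\beta^2$ is at most
\[
(2W)^{2t}\le\exp(t\delta m/32)\le\exp\{(1+8/e)m/32\}\le e^{m/8}.\qedhere
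\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $W=W^*$, which we may assume finite; by part (i), $W\ge1$. Let $\rho=n/N\ge1$ and $\delta=64\log(5mW)/m$. We must show that $\delta\ge1/\log(225\rho)$, so we may assume $\delta\le1$.

\textbf{Part 1: The choice of $\mu$.}
Put $\sigma^2=225n^2/(mN)$. Then $\sigma\ge1$ and, by hypothesis, $4\sigma^2\le\kappa$. Let $\mathcal E$ be a standard exponential variable. Let $f$ equal $\sigma\mathcal E$ with probability $\sigma^{-2}$, and $0$ otherwise. Then $\var f=2-\sigma^{-2}\in[1,2]$.

For a polynomial $g$ with $g(0)=0$, integration by parts gives $\E g(\mathcal E)^2=2\E g(\mathcal E)g'(\mathcal E)$, and hence $\E g(\mathcal E)^2\le4\E g'(\mathcal E)^2$. For every polynomial $g$ it follows that
\[
\var g(f)\le\E\{g(f)-g(0)\}^2\le4\sigma^2\,\E g'(f)^2 .
\]
So the law $\mu$ of $(f-\E f)/\sqrt{\var f}$ satisfies (P). The monic Laguerre polynomial of degree $a$ has squared norm $a!^2$ under the law of $\mathcal E$. Discarding the atom of $f$ therefore gives $\nu_a\ge2^{-a}\sigma^{2a-2}a!^2$ for $a\ge1$.

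Let $w$ be the array of Lemma~\ref{lem:reduction}. By \eqref{eq:bessel} and $\binom Nm\ge(N/m)^m$,
\begin{equation}\label{eq:diag}
m!^2\sum_\alpha w_\alpha^2\,\sigma^{2(m-s(\alpha))}\le(2m/N)^m .
\end{equation}

\textbf{Part 2: Counting.}
The number of $\beta$ whose support contains a given set of size $s\le m$ is
\begin{equation}\label{eq:count}
\binom{n+m-s-1}{m-s}\le\frac{(2n)^{m-s}}{(m-s)!}\le(2e)^m\Big(\frac nm\Big)^{m-s}.
\end{equation}
We have $1=\tau_0(w)\le m!\sum_\beta|w_\beta|$. The Cauchy--Schwarz inequality and \eqref{eq:count} with $s=0$ give the first inequality below. The second follows from Lemma~\ref{lem:merge} and \eqref{eq:count}. The third follows from \eqref{eq:diag} and $n/m=\sigma^2/(225\rho)$:
\begin{align*}
\Big(\frac m{2en}\Big)^m\le m!^2\sum_\beta w_\beta^2
&\le e^{m/8}(2e)^m\,m!^2\sum_{\alpha:\,s(\alpha)\le\delta m}w_\alpha^2\Big(\frac nm\Big)^{m-s(\alpha)}\\
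&\le e^{m/8}(2e)^m(225\rho)^{-(1-\delta)m}\Big(\frac{2m}N\Big)^m .
\end{align*}
Taking $m$-th roots gives $(225\rho)^\delta\ge225/(8e^{17/8})>e$. Hence $\delta\ge1/\log(225\rho)$.
\end{proof}

\section{Proof of Proposition~\ref{pro:hoif}}\label{app:hoif}

Let $r=(1-A\widehat a(Z),\ A,\ A\{R-\widehat b(Z)\})$. Let $\mathcal G$ be the space of functions $g=\sum_{l=1}^3f_l(Z)r_l$ with $f_l\in\mathcal F$. It contains the constant $1=r_1+\widehat a\,r_2$ and all entries of $u$, $v$ and $S$.

Let $b(Z)=\E(R\mid A=1,Z)$. Given $Z$, the variables $1-A$, $A$ and $A\{R-b(Z)\}$ are orthogonal, with second moments bounded away from zero. The vector $r$ is obtained from them by a matrix with bounded entries and determinant $1$. So the eigenvalues of $\E(rr^\top\mid Z)$ are bounded away from zero. Since $r$ is bounded, every $g\in\mathcal G$ satisfies
\[
\sup_xg(x)^2\lesssim\sum_l\sup_zf_l(z)^2\lesssim k\sum_l\E f_l(Z)^2\lesssim k\,\E g(X)^2 .
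\]
Choose an $L^2(P)$-orthonormal basis $(1,\varphi)$ of $\mathcal G$. The kernel \eqref{eq:hoif} is affine in each $\varphi(X_t)$, and
\[
1+|\varphi(x)|^2=\sup_{g\in\mathcal G\setminus\{0\}}\frac{g(x)^2}{\E g(X)^2}\lesssim k .
\]
This is (L) with $\kappa=O(k)$. \qed

\end{document}
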